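# Optimal Stale Synchronous SGD with Sequential Data Scans

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study nonsmooth convex training on a parameter server under the stale synchronous parallel (SSP) protocol. Each worker scans a shard of $B$ tuples once per clock. After $C$ clocks with staleness $s$, Jiang, Cui, Zhang, and Yu bound the regret by $O(\sqrt{(s+1)/C})$. Our first contribution is a deterministic algorithm that reduces this to $O(1/\sqrt{BC}+(s+1)/C)$, both for the regret and for the objective error of the final model. It computes one subgradient per visited tuple and works for every sharding and every scan order. We prove that this objective error is optimal, even among randomized algorithms with random access to their shards. As a consequence, the deterministic subgradient complexity of minimizing an average of $N$ Lipschitz convex functions is $\Theta(N/\epsilon+1/\epsilon^2)$. The best earlier upper bound we know is $O(N/\epsilon^2)$. Our second contribution concerns data shuffled once. For one worker and $C\le\sqrt N$, it improves the known rate $(NC)^{-1/4}$ to $(NC)^{-1/3}$.

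## 1. INTRODUCTION

In the parameter server of Jiang et al. [8], a worker reads through its shard at every clock and updates its replica as it goes. Their convergence bounds for ConSGD and DynSGD give no credit for these updates. A clock with a million updates has the same guarantee as a clock with one. Standard analyses recover the missing factor by sampling tuples independently, which real systems often do not do.

**Use Case 1 (Data on Disk).** A shard that exceeds memory is read in storage order. That order may follow time, user, or label, and different shards may look very different.

**Use Case 2 (One Shuffle).** Repeated shuffling is expensive. The system of [8] shuffles only at load time, so every clock after the first reuses the same randomness.

We therefore ask: *how fast can an SSP system converge when its workers only scan their data?*

### Overview of Technical Contributions

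**Arbitrary Order under SSP.** Our first algorithm, DualSGD, keeps a constant global learning rate on the server. On the worker, it subtracts a tuple-specific correction from each subgradient. Its error is $O(1/\sqrt{BC}+(s+1)/C)$, with no assumption of smoothness, randomness, or similarity between shards.

*Summary.* Staleness becomes an additive cost, and every update in a scan counts. For $B\ge C/(s+1)^2$, the new rate is the square of the rate in [8].

**Once-Shuffled Order.** Our second algorithm, FreshSGD, treats untouched tuples as random samples and applies the corrections to tuples it has already used. This improves the known single-shuffle exponent from $1/4$ to $1/3$.

**Optimality.** A lower bound matches the objective error of DualSGD up to a constant. The one-worker case settles the deterministic subgradient complexity of nonsmooth finite sums.

**Overview.** Section 2 fixes the model and Section 3 examines known bounds. Sections 4 and 5 present the algorithms, and Section 6 shows optimality. Section 7 discusses related work and Section 8 concludes. The main proofs are in the appendix.

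## 2. PRELIMINARIES

### 2.1 Data, Execution, & Performance Models

**Data Model.** We minimize $f=\frac1N\sum_{i=1}^N f_i$ over a closed convex set $\mathcal W\subseteq\mathbb R^n$. Here $f_i$ is the loss of one tuple or one fixed mini-batch. Let $w^*$ be a minimizer, $w_0\in\mathcal W$ the initial model, and $\Pi$ the Euclidean projection onto $\mathcal W$. Worker $m\in\{1,\dots,M\}$ owns $B_m\ge1$ tuples, and $B=N/M$. We use the two assumptions of [8].

**Assumption 1 (Lipschitz losses).** Each $f_i$ is convex. At any $w\in\mathcal W$, its oracle returns a subgradient of norm at most $L$.

**Assumption 2 (Bounded diameter).** $\frac12\|w-w'\|^2\le F^2$ for all $w,w'\in\mathcal W$.

**Execution Model.** In each of $C$ clocks, a worker visits each of its tuples once. At a visit to tuple $i$, it obtains one subgradient of $f_i$ at its current replica. The order may change between clocks and may be chosen by an adaptive adversary.

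**Performance Model.** If visit $t$ uses tuple $i_t$ and replica $\widetilde w_t$, the *regret* is

$$R[W]=\frac1{NC}\sum_{t=1}^{NC}f_{i_t}(\widetilde w_t)-f(w^*).$$

Small regret does not by itself yield a good model, since workers can achieve it without communicating. We therefore also bound the *objective error* $f(\bar w)-f(w^*)$ of a single output $\bar w$.

### 2.2 Stale Synchronous Parallel

When a worker begins clock $c$, SSP [6] guarantees that it can read all pushes from clocks up to $c-s-1$. Worker speeds and message delays are otherwise arbitrary. We write $\tau=s+1$ and divide the clocks into *windows* of length $\tau$.

## 3. ANATOMY OF EXISTING BOUNDS

Table 1 lists dimension-free bounds for subgradient methods. For synchronous methods, we charge $O(\tau)$ clocks per communication round.

| Method | Access to the shard | Bound, in units of $FL$ |
|---|---|---|
| SSP, ConSGD [6, 8] (regret) | scan | $\sqrt{\tau/C}$ |
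| Incremental subgradient [14] ($M=1$) | scan | $1/\sqrt C$ |
| Communication sliding [11, 17] | scan | $1/\sqrt C+\tau/C$ |
| Stochastic sliding [11] | independent sampling | $1/\sqrt{BC}+\tau/C$, in expectation |
| **DualSGD** | **scan, any order** | $1/\sqrt{BC}+\tau/C$, **always** |
| Lower bound (Theorem 3) | any | $1/\sqrt{BC}+\tau/C$ |

*Table 1: Convergence after $C$ clocks, up to constants.*

**Discussion.** With learning rate $\eta$, a replica can drift by $\eta BL$ during one scan. The drift can repeat at every clock, so a tuple may always be evaluated at the same offset from the global model. Incremental methods control this offset by shrinking $\eta$. Deterministic sliding holds the replica still for the whole scan. Either way, a scan is worth only one step.

## 4. DUALSGD

**Local Rule.** Both of our algorithms use the same recursion. Given an anchor $z\in\mathcal W$, a length $J\ge1$, a parameter $\beta>0$, and directions $h_j$, set

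$$x_1=z,\qquad x_{j+1}=\frac{J}{J+1}\,\Pi\Big(x_j-\frac{h_j}{\beta J}\Big)+\frac{z}{J+1}.\tag{1}$$

This is a projected gradient step followed by a small pull toward the anchor.

**Algorithm.** For each tuple, fix a closed convex set $\Theta_i$ inside the ball of radius $L$ that contains $0$ and all subgradients returned for $f_i$. The ball itself is always a valid choice.

Let $C=2K\tau$ for an integer $K\ge1$. We run two independent copies of Algorithm 1, called *lanes*. One uses the odd windows and the other uses the even windows. A full window separates consecutive rounds of a lane, so SSP makes every pull available without extra waiting. The output $\bar w$ is the average of $z_1,\dots,z_K$ over both lanes.

> **Algorithm 1: DualSGD (one lane)**
>
> Initialize $z_0=w_0$ and $d_{1,i}=0$ for every tuple $i$.
>
> **Worker $m$, in round $k=1,\dots,K$:**
> 1. Pull $z_{k-1}$.
> 2. If $k>1$, set $d_{k,i}=\Pi_{\Theta_i}\big(d_{k-1,i}-\beta(\bar x_{k-1,i}-z_{k-1})\big)$ for each local tuple $i$.
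> 3. Scan the shard $\tau$ times, following (1) with anchor $z_{k-1}$ and $J=\tau B_m$. If step $j$ visits tuple $i$, obtain $g_j\in\partial f_i(x_j)$ and use $h_j=g_j-d_{k,i}$.
> 4. Record $\bar x_{k,i}$, the mean of the $\tau$ points at which tuple $i$ was evaluated.
> 5. Push $\sum_j g_j$.
>
> **Parameter server, once all pushes of round $k$ have arrived:**
> 1. Let $G_k$ be their sum divided by $\tau N$.
> 2. Set $z_k=\Pi\big(z_{k-1}-G_k/(3\beta)\big)$.

**Intuition.** By convexity, a tuple need not be evaluated near the global model at every visit. It suffices that its evaluation points are close to the output *on average*. The correction $d_{k,i}$ accumulates the past offsets of tuple $i$ and pushes against them. Offsets can then be large within a round and still cancel across rounds, which permits a much larger local learning rate.

**Theoretical Analysis.** For comparison, we first recall the earlier bounds. They count $T=CM$ updates, one per worker and clock. Counting each tuple as an update multiplies both $T$ and the staleness by $B$, and gives the same order.

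**Proposition 1 (as stated in [8], Theorems 1 and 2).** Under Assumptions 1 and 2, with the learning rates given there, ConSGD has $R[W]\le3FL\sqrt{2(s+1)/C}$. DynSGD has $\mathbb E[R[W]]\le(\mu+3)FL\sqrt{2(s+1)/C}$, where $1\le\mu\le M$.

Our main result is proved in Appendix A.

**Theorem 1 (DualSGD).** Suppose that Assumption 1 holds, that $\frac12\|w_0-w^*\|^2\le F^2$, and that $C=2K(s+1)$. Set

$$\beta=\frac LF\sqrt{\frac16\Big(1+\frac{4K}{\tau B}\Big)}.$$

For every sharding, all scan orders, and every SSP execution,

$$\max\big\{R[W],\ f(\bar w)-f(w^*)\big\}\ \le\ 5FL\sqrt{\frac{2}{BC}+\frac{(s+1)^2}{C^2}}.\tag{2}$$

The theorem needs only the initial distance, so it also covers $\mathcal W=\mathbb R^n$. For any other budget $C\ge2\tau$, stopping at the last multiple of $2\tau$ costs at most a factor of two.

**Corollary 1 (Strong convexity).** Suppose that Assumption 1 holds and $f(w)-f(w^*)\ge\frac\sigma2\|w-w^*\|^2$ on $\mathcal W$. Restarted DualSGD reaches objective error $\epsilon$ within

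$$O\Big(\frac{L^2}{B\sigma\epsilon}+\frac{(s+1)L}{\sqrt{\sigma\epsilon}}\Big)$$

clocks.

*Proof.* The two hypotheses imply that every point has error at most $2L^2/\sigma$. From a point with error at most $\Delta\le2L^2/\sigma$, apply Theorem 1 with $F^2=\Delta/\sigma$. It reaches error $\Delta/2$ in $O(L^2/(B\sigma\Delta)+\tau L/\sqrt{\sigma\Delta})$ clocks. This count absorbs the $O(\tau)$ clocks for rounding and for distributing the output. Sum over the successive halvings of $\Delta$. □

**Space Cost.** The server stores five vectors regardless of $s$: a model and an accumulator for each lane, and the running output. A worker stores $O(1)$ vectors per tuple. For a linear model $f_i(w)=\ell_i(\langle a_i,w\rangle)$, we can take $\Theta_i$ to be a segment along $a_i$. The worker then stores only $O(1)$ *scalars* per tuple.

**Discussion of Limitations.** DualSGD relies on the same tuples returning at each clock, as they do in the execution model of [8]. It is not an algorithm for arbitrary streams of losses. For general losses it uses more worker memory than ConSGD, although about $C/\tau^2$ mini-batches per shard already give the best order in (2).

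## 5. FRESHSGD

The term $\tau/C$ is unavoidable for worst-case data placement, but one shuffle can reduce it. Let $\pi$ be a uniformly random permutation of the $N$ tuples, independent of the losses and their oracles. A single worker scans $\pi(1),\dots,\pi(B_1)$ in this order at every clock. It does not communicate.

**Intuition.** An untouched tuple is a uniform sample from all untouched tuples, so steps on untouched tuples control their total loss. Used tuples need corrections, but they form only a small fraction of the objective.

**Algorithm.** Fix an integer $q\ge1$ with $qC\le B_1$, and put

$$p=\frac{qC}N,\qquad \beta=\frac{L}{2F}\sqrt{\frac{14C}{q}+3p^2},\qquad \beta'=\frac{\beta}{6p}.$$

> **Algorithm 2: FreshSGD**
>
> Initialize $z_0=w_0$. Every correction starts at $0$.
>
> **At clock $c=1,\dots,C$, with $U_c=(c-1)q$:**
> 1. *Used tuples.* If $c>1$, run (1) on positions $r\le U_c$, with anchor $z_{c-1}$, length $U_c$, and parameter $\beta'$. At the point $x_{c,r}$, obtain $g_{c,r}\in\partial f_{\pi(r)}(x_{c,r})$ and use the direction $g_{c,r}-d_{c,r}$.
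> 2. Set $A_c=\frac1N\sum_{r\le U_c}g_{c,r}$.
> 3. *Fresh tuples.* Run (1) on positions $t=U_c+1,\dots,U_c+q$, with anchor $z_{c-1}$, length $q$, and parameter $\beta$. At the point $y_t$, obtain $g_t\in\partial f_{\pi(t)}(y_t)$ and use $h_t=A_c+\frac{N-t+1}{N}g_t$. Skip the rest of the shard.
> 4. Let $Y_c$ and $H_c$ be the means of these $y_t$ and $h_t$. Set $z_c=\Pi(z_{c-1}-H_c/(4\beta))$.
> 5. For $r\le U_c$, set $d_{c+1,r}=\Pi_{\Theta_{\pi(r)}}(d_{c,r}-\beta'(x_{c,r}-Y_c))$.
>
> Output $\bar w=\frac1C\sum_cY_c$.

**Theoretical Analysis.** Appendix B proves the following bound.

**Theorem 2 (FreshSGD).** Under Assumptions 1 and 2,

$$\mathbb E[f(\bar w)]-f(w^*)\le FL\Big(\frac{15}{\sqrt{qC}}+\frac{9q}{N}\Big).\tag{3}$$

For $M=1$ and $C\le\sqrt N$, the choice $q=\lfloor(N^2/C)^{1/3}\rfloor$ gives $31FL(NC)^{-1/3}$. For larger $C$, use Theorem 1 with $s=0$. One shuffle therefore suffices for error

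$$O\Big(FL\Big[\frac1{\sqrt{NC}}+\min\Big\{\frac1{(NC)^{1/3}},\frac1C\Big\}\Big]\Big).\tag{4}$$

The known bound for single-shuffle SGD is of order $(NC)^{-1/4}$ when $C\le N$ [10, 12]. Bound (4) improves on it. It is also never worse in order than the bound $N^{-1/4}C^{-1/2}$ for SGD that reshuffles at every pass [10, 12]. We do not claim that (4) is optimal.

## 6. OPTIMALITY

For the lower bound we allow a larger class of algorithms. Each worker may make any $B$ value-and-subgradient queries per clock to its own tuples, at points of $\mathcal W$. Memory, message size, and shared randomness are unrestricted. The proof is in Appendix C.

**Theorem 3 (Lower bound).** Let $M\ge2$, let all shards have size $B$, and let $C\ge2(s+1)$. For every such algorithm there are an SSP execution and an instance satisfying Assumptions 1 and 2, in dimension polynomial in $N$ and $C$, on which its output $\bar w\in\mathcal W$ has

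$$\mathbb E[f(\bar w)]-f(w^*)\ge\frac{FL}{34}\max\Big\{\frac1{\sqrt{BC}},\frac{s+1}{C}\Big\}.$$

In the worst case, random access thus gains at most a constant factor over scanning in an adversarial order.

**Corollary 2 (Deterministic finite sums).** Let $N\ge2$ and $\epsilon\le FL/20$. Under Assumptions 1 and 2, in unrestricted dimension, the number of component subgradient queries that a deterministic algorithm needs for error $\epsilon$ is

$$\Theta\Big(\frac{NFL}{\epsilon}+\frac{F^2L^2}{\epsilon^2}\Big).$$

A fixed cyclic order attains this bound.

*Proof.* The upper bound is Theorem 1 with $M=1$ and $s=0$. For the first lower term we use Theorem 1 of [20]. It states that for $N\ge2$ convex $L$-Lipschitz components on a ball of radius $\rho$, and $\epsilon<L\rho/12$, every deterministic algorithm needs $\Omega(NL\rho/\epsilon)$ queries in high enough dimension, even with proximal oracles. Take $\rho=F/\sqrt2$. The second term is the classical bound for identical components. It also follows from the first construction in Appendix C, applied to one worker. □

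## 7. RELATED WORK

The SSP regret analysis originates in [6] and is adapted to heterogeneous clusters in [8]. Later work sharpens the dependence on delays, either for arbitrary online losses [7, 16] or for workers that sample unbiased gradients of the whole objective [2, 13]. The first line does not give objective error from fixed shards, and the second does not cover scans.

The closest earlier method is communication sliding, due to Lan, Lee, and Zhou [11]; see also Scaman et al. [17]. We take from it the idea of approximating a primal-dual step [4] by local subgradient steps. Those methods need full local subgradients or independent samples. For $B=1$, Theorem 1 recovers their rate. What is new is that, with a multiplier for each tuple, *one replica moving through different losses* can replace the local solver. Stored corrections also appear in SAGA [5] and SCAFFOLD [9], whose analyses use smoothness. Interleaving copies to absorb delay is due to Weinberger and Ordentlich [19].

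Nedić and Bertsekas [14] give bounds for cyclic and randomized subgradient methods that differ by a factor of $N$. Shuffling narrows this gap [10, 12], and Shamir [18] analyzes one pass without replacement for linear models. Woodworth and Srebro [20] attain $O(N/\epsilon)$ deterministic queries, but with proximal oracles. To our knowledge, no earlier deterministic, dimension-free method improves on $O(N/\epsilon^2)$ with subgradients alone.

Theorem 3 adapts known hard functions [1, 15, 20, 21] to SSP. In bounded dimension, randomized smoothing can give further parallel speedups [3].

## 8. CONCLUSION

Sequential scans suffice for the optimal dimension-free rate under SSP, whatever the sharding and the order. Two questions remain open. One is whether per-tuple state is necessary for general losses. The other is the optimal rate after a single shuffle.

## APPENDIX

## A. PROOF OF DUALSGD'S CONVERGENCE BOUND

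We begin with the local rule. The inequality is deterministic and holds for all $u$ at once, so $u$ may depend on the entire execution.

**Lemma 1.** If $\|h_j\|\le2L$ in (1), then for every $u\in\mathcal W$,

$$\frac1J\sum_{j=1}^J\Big[\langle h_j,x_j-u\rangle+\frac\beta2\|x_j-u\|^2\Big]\le\frac{3\beta}2\|u-z\|^2+\frac{2L^2}{\beta J}.$$

*Proof.* Put $\eta=1/(\beta J)$ and $e_j=\|x_j-u\|^2$, so that $e_1=\|z-u\|^2$. Convexity of the squared norm and nonexpansiveness of $\Pi$ give

$$e_{j+1}\le\frac{J}{J+1}\big(e_j-2\eta\langle h_j,x_j-u\rangle+4\eta^2L^2\big)+\frac{e_1}{J+1}.$$

Multiplying by $(J+1)/J$ and rearranging,

$$2\eta\langle h_j,x_j-u\rangle+\frac{e_{j+1}}J\le e_j-e_{j+1}+\frac{e_1}J+4\eta^2L^2.$$

Sum over $j$, add the inequality $e_1/J\le e_1$, and discard the terms in $e_{J+1}$:

$$2\eta\sum_{j=1}^J\langle h_j,x_j-u\rangle+\frac1J\sum_{j=1}^Je_j\le3e_1+4J\eta^2L^2.$$

Multiplying by $\beta/2$ finishes the proof. □

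The corrections and the server use two standard projection inequalities.

**Lemma 2.** Let $S$ be closed and convex, $\gamma>0$, and $a^+=\Pi_S(a-\gamma v)$. For every $u\in S$,

$$\langle v,a-u\rangle\le\frac{\|a-u\|^2-\|a^+-u\|^2}{2\gamma}+\frac\gamma2\|v\|^2,\tag{5}$$

$$\langle v,a^+-u\rangle\le\frac{\|a-u\|^2-\|a^+-u\|^2-\|a^+-a\|^2}{2\gamma}.\tag{6}$$

*Proof.* For (5), expand $\|a^+-u\|^2\le\|a-\gamma v-u\|^2$. For (6), optimality of the projection gives $\gamma\langle v,a^+-u\rangle\le\langle a-a^+,a^+-u\rangle$. The right side is half the numerator in (6). □

We now combine these within one lane. Write $\operatorname{avg}_k$ for the average over the $\tau N$ visits of round $k$. Under this symbol, $i$, $x$, and $g$ denote the tuple, the point, and the subgradient of a visit. Define $d_{K+1,i}$ by line 2 of the worker.

**Lemma 3.** For all choices of $\theta_i\in\Theta_i$,

$$\sum_{k=1}^K\operatorname{avg}_k\big[\langle g,x-w^*\rangle+\langle\theta_i,z_k-x\rangle\big]\le3\beta F^2+\frac{L^2}{2\beta}+\frac{2KL^2}{\beta\tau B}.$$

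*Proof.* For any vectors $d$ and $u$,

$$\langle g,x-w^*\rangle+\langle\theta,u-x\rangle=\langle g-d,x-u\rangle+\langle d-\theta,x-u\rangle+\langle g,u-w^*\rangle.\tag{7}$$

Take $d=d_{k,i}$, $\theta=\theta_i$, and $u=z_k$. Let $V_k=\operatorname{avg}_k\|x-z_k\|^2$. We bound the three terms on the right in turn.

*Local steps.* We have $\|g-d_{k,i}\|\le2L$. Apply Lemma 1 to worker $m$ with $J=\tau B_m$ and $u=z_k$. Adding these inequalities with weights $B_m/N$ gives

$$\operatorname{avg}_k\langle g-d_{k,i},x-z_k\rangle\le\frac{3\beta}2\|z_k-z_{k-1}\|^2-\frac\beta2V_k+\frac{2L^2}{\beta\tau B}.$$

*Corrections.* Each tuple is visited exactly $\tau$ times in the round. Apply (5) with $v=\bar x_{k,i}-z_k$ and $\gamma=\beta$. Jensen's inequality gives $\frac1N\sum_i\|\bar x_{k,i}-z_k\|^2\le V_k$, so

$$\operatorname{avg}_k\langle d_{k,i}-\theta_i,x-z_k\rangle\le\frac1{2\beta N}\sum_i\big(\|d_{k,i}-\theta_i\|^2-\|d_{k+1,i}-\theta_i\|^2\big)+\frac\beta2V_k.$$

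*Server step.* Since $\operatorname{avg}_k g=G_k$, inequality (6) with $\gamma=1/(3\beta)$ gives

$$\operatorname{avg}_k\langle g,z_k-w^*\rangle\le\frac{3\beta}2\big(\|z_{k-1}-w^*\|^2-\|z_k-w^*\|^2-\|z_k-z_{k-1}\|^2\big).$$

When we add the three bounds, the terms $V_k$ and $\|z_k-z_{k-1}\|^2$ cancel. The remaining squared distances telescope over $k$. Finally, use $\|z_0-w^*\|^2\le2F^2$ and $\|d_{1,i}-\theta_i\|\le L$. □

Theorem 1 follows from two choices of $\theta$.

*Proof of Theorem 1.* With the stated $\beta$ and $K=C/(2\tau)$, the right side of Lemma 3 divided by $K$ equals

$$\mathcal E=\frac{\sqrt6\,FL}{K}\sqrt{1+\frac{4K}{\tau B}}=2\sqrt6\,FL\sqrt{\frac{\tau^2}{C^2}+\frac2{BC}}.$$

At every visit, $f_i(x)-f_i(w^*)\le\langle g,x-w^*\rangle$. The choice $\theta_i=0$ therefore bounds the regret of the lane by $\mathcal E$.

Next let $\bar z=\frac1K\sum_kz_k$, and let $\theta_i$ be the oracle's subgradient of $f_i$ at $\bar z$. At every visit,

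$$f_i(\bar z)-f_i(w^*)\le f_i(x)-f_i(w^*)+\langle\theta_i,\bar z-x\rangle\le\langle g,x-w^*\rangle+\langle\theta_i,\bar z-x\rangle.$$

Average over all visits of the lane. Each tuple appears equally often in every round, so replacing $\bar z$ by $z_k$ in the last inner product does not change this average. Lemma 3 then gives $f(\bar z)-f(w^*)\le\mathcal E$.

Averaging the two lanes preserves both bounds, the second by convexity. Since $2\sqrt6<5$, we obtain (2). □

## B. PROOF OF FRESHSGD'S CONVERGENCE BOUND

For $\theta_r\in\Theta_{\pi(r)}$, define the contributions of used and fresh tuples at clock $c$:

$$P_c=\frac1N\sum_{r\le U_c}\big[\langle g_{c,r},x_{c,r}-w^*\rangle+\langle\theta_r,Y_c-x_{c,r}\rangle\big],$$

$$Q_c=\frac1q\sum_{t=U_c+1}^{U_c+q}\frac{N-t+1}{N}\langle g_t,y_t-w^*\rangle.$$

**Lemma 4.** For every permutation and every choice of the $\theta_r$,

$$\sum_{c=1}^C(P_c+Q_c)\le4FL\sqrt{14C/q+3p^2}.$$

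*Proof.* Apply (7) to the used tuples with $u=Y_c$. Bound its first two terms by Lemma 1 and (5), both with parameter $\beta'$. The terms $\|x_{c,r}-Y_c\|^2$ cancel. Since $\frac{U_c}{N}\cdot\frac{3\beta'}2\le\frac\beta4$, we get

$$P_c\le\langle A_c,Y_c-w^*\rangle+\frac\beta4\|Y_c-z_{c-1}\|^2+\frac{2L^2}{\beta'N}+D_c,$$

where

$$D_c=\frac1{2\beta'N}\sum_{r\le U_c}\big(\|d_{c,r}-\theta_r\|^2-\|d_{c+1,r}-\theta_r\|^2\big).$$

For $c=1$ this holds trivially.

The fresh directions satisfy $\|h_t\|\le(U_c+N-t+1)L/N\le L$. Use Lemma 1 with $u=z_c$, Jensen's inequality, and (6) with $\gamma=1/(4\beta)$:

$$
\begin{aligned}
Q_c+\langle A_c,Y_c-w^*\rangle&=\frac1q\sum_t\langle h_t,y_t-z_c\rangle+\langle H_c,z_c-w^*\rangle\\
&\le2\beta\big(\|z_{c-1}-w^*\|^2-\|z_c-w^*\|^2\big)+\frac{2L^2}{\beta q}\\
&\qquad-\frac\beta2\big(\|Y_c-z_c\|^2+\|z_c-z_{c-1}\|^2\big).
\end{aligned}
$$

The last line is at most $-\frac\beta4\|Y_c-z_{c-1}\|^2$, which cancels the corresponding term in the bound on $P_c$. Each correction starts at zero, so $\sum_cD_c\le pL^2/(2\beta')$. Summing over $c$,

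$$\sum_c(P_c+Q_c)\le4\beta F^2+\frac{L^2}{\beta}\Big(\frac{2C}q+\frac{12pC}N+3p^2\Big).$$

Now use $p/N\le1/q$ and substitute $\beta$. □

*Proof of Theorem 2.* Write $\phi_r=f_{\pi(r)}-f_{\pi(r)}(w^*)$ and $c(r)=\min\{\lceil r/q\rceil,C\}$. Position $r$ counts as used exactly at the clocks $c>c(r)$. If $c(r)<C$, let $\bar Y_r$ be the mean of $Y_c$ over those clocks, and let $\theta_r$ be the oracle's subgradient at $\bar Y_r$. By convexity,

$$C\phi_r(\bar w)\le\frac1q\sum_{t\le q\,c(r)}\phi_r(y_t)+(C-c(r))\,\phi_r(\bar Y_r),\tag{8}$$

where the last term is absent if $c(r)=C$. As in Appendix A, that term is at most

$$\sum_{c>c(r)}\big[\langle g_{c,r},x_{c,r}-w^*\rangle+\langle\theta_r,Y_c-x_{c,r}\rangle\big].$$

In the first sum of (8), indices $t>r$ occur only when $r\le qC$. There are fewer than $q$ of them, and each has $\phi_r(y_t)\le\sqrt2FL$. Averaging (8) over $r=1,\dots,N$ therefore gives

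$$C\big(f(\bar w)-f(w^*)\big)\le\frac1q\sum_{t=1}^{qC}\frac1N\sum_{r\ge t}\phi_r(y_t)+\sum_cP_c+\sqrt2\,pFL.$$

Given $\pi(1),\dots,\pi(t-1)$, the point $y_t$ is fixed and $\pi(t)$ is uniform on the remaining tuples. Hence

$$\mathbb E\Big[\frac1N\sum_{r\ge t}\phi_r(y_t)\Big]=\frac{N-t+1}N\,\mathbb E[\phi_t(y_t)]\le\frac{N-t+1}N\,\mathbb E\langle g_t,y_t-w^*\rangle.$$

The double sum thus has expectation at most $\mathbb E\sum_cQ_c$. Apply Lemma 4, divide by $C$, and use $p/C=q/N$:

$$\mathbb E[f(\bar w)]-f(w^*)\le FL\Big(\frac{4\sqrt{14}}{\sqrt{qC}}+(4\sqrt3+\sqrt2)\frac qN\Big).$$

This implies (3). □

## C. PROOF OF THE LOWER BOUND

Let the workers query in lockstep, and deliver all messages at the end of each window. This execution obeys SSP. Let $\mathcal W$ be the ball of radius $\rho=F/\sqrt2$, and let the oracle return the subgradient of least norm. An answer then depends only on the loss in a neighborhood of the query.

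For an integer $k$ chosen below, draw a uniformly random orthonormal system $v_1,\dots,v_k$ in $\mathbb R^n$. Put

$$a_j(x)=\langle v_j,x\rangle,\qquad \zeta=\frac{\rho}{2(k+1)\sqrt k},\qquad n=k+32(NC+1)k^2(k+1)^2.$$

**Lemma 5.** Consider at most $NC+1$ random points in $\mathcal W$. Suppose that each point $x$ comes with a fixed index $\ell$ and is determined by the algorithm's random seed and $v_1,\dots,v_\ell$. With probability at least $1/2$, every such point satisfies $|a_j(x)|<\zeta/2$ for all $j>\ell$.

*Proof.* Given the seed and $v_1,\dots,v_\ell$, the vector $v_j$ is uniform on the unit sphere of a subspace of dimension at least $n-k$. Thus $\mathbb E[a_j(x)^2]\le\rho^2/(n-k)$. By Markov's inequality, each condition fails with probability at most $16k(k+1)^2/(n-k)$. Take a union bound over at most $(NC+1)k$ conditions. □

*Proof of Theorem 3.* For each term we simulate the algorithm with truncated losses. On the event of Lemma 5, the true and truncated losses agree near every simulated query. By induction over the queries, the true and simulated executions then coincide.

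**First term.** Take $k=BC+1$ and give every tuple the loss

$$L\max_{j\le k}\big(a_j(x)-j\zeta\big).$$

In the simulation, answer the $t$-th query of each worker using only the indices $j\le t$. That query is determined by the seed and $v_1,\dots,v_{t-1}$. The output is determined by the seed and $v_1,\dots,v_{k-1}$.

On the event of Lemma 5, every term with $j>t$ is strictly below term $t$ at the query, so the truncation has no effect. Moreover,

$$f(\bar w)\ge-L(k+1)\zeta=-\frac{L\rho}{2\sqrt k}.$$

The point $-\frac{\rho}{\sqrt k}\sum_jv_j$ has value at most $-L\rho/\sqrt k$. The error is always nonnegative, so its expectation is at least

$$\frac{L\rho}{4\sqrt k}\ge\frac{FL}{8\sqrt{BC}}.$$

**Second term.** Take $k=\lceil C/\tau\rceil+1\le2C/\tau$, and let $a_0\equiv\rho/\sqrt k$. Define the links

$$\psi_j(x)=\max\{0,\ a_{j-1}(x)-a_j(x)-\zeta\},\qquad j=1,\dots,k.$$

Every tuple of worker $m$ has the loss $\frac L{\sqrt k}\sum_{j\equiv m\ (\mathrm{mod}\ 2)}\psi_j$. Links of equal parity involve disjoint vectors, so these losses are $L$-Lipschitz. They are nonnegative and vanish at $\frac\rho{\sqrt k}\sum_jv_j$, so $f(w^*)=0$.

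In window $r$ of the simulation, keep only the links $j\le r$. All information from earlier windows is then determined by the seed and $v_1,\dots,v_{r-1}$. There are two cases.

- A worker with the parity of $r$ makes queries determined by the seed and $v_1,\dots,v_r$. Its omitted links involve only $v_j$ with $j>r$.
- A worker with the other parity makes queries determined by the seed and $v_1,\dots,v_{r-1}$. Its omitted links involve only $v_j$ with $j\ge r$.

On the event of Lemma 5, every omitted link therefore vanishes near the query. The output is determined by the seed and $v_1,\dots,v_{k-1}$, so on the same event

$$\sum_j\psi_j(\bar w)\ge a_0-a_k(\bar w)-k\zeta\ge\frac{\rho}{2\sqrt k}.$$

Each parity is held by at least a third of the workers. Hence $f(\bar w)\ge L\rho/(6k)$ on this event, and the expected error is at least

$$\frac{L\rho}{12k}\ge\frac{FL\tau}{34C}.$$

In both constructions, some fixed system $v_1,\dots,v_k$ gives at least the average error. Choosing the construction with the larger bound proves the theorem. □
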